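# BIASED SIGNS RESTORE THE WORST CASE FOR LINEAR COMPLEMENTARITY AND LINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd proved that the lexicographic Lemke algorithm takes a quadratic expected number of steps on a nondegenerate problem whose N sign constraints are oriented by fair coins. We study coins with bias β. For nondegenerate P-matrix complementarity problems, a bias of N^{-1/2+ε} makes the random problem as hard as the worst case, for every algorithm, under randomized polynomial-time reductions. For general matrices it makes the problem NP-hard. At bias O(√(log N/N)), Todd's algorithm is still polynomial with high probability.

For linear programming, any n inequalities have an extended formulation with O(β⁻⁴ n log n) inequalities whose projection is, with high probability, unchanged by the random reversals. For fixed β<1 the order n log n is optimal. Finally, a nondegenerate program can have an optimal solution with probability bounded away from zero only if β = Ω(N^{-1/4}), and this exponent is sharp.

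**Key Words:** Average Running Time, Smoothed Analysis, Worst-Case to Average-Case Reduction, Linear Programming, Linear Complementarity Problem.

## 1. Introduction

We consider the linear complementarity problem of order N,

$$w=Mz+q, \tag{1}$$
$$w\ge0,\quad z\ge0,\quad w^Tz=0, \tag{2}$$

and the linear program

$$\max\{c^Tx:\ Ax\le b,\ x\ge0\}, \tag{3}$$

where A is m×p, so that there are N=m+p inequalities. Fix the data, and draw independent signs s₁,…,s_N, each equal to +1 with probability (1+β)/2. Whenever sᵢ=−1, reverse the ith inequality of (3), or both inequalities on the ith pair in (2). We call β the *bias*.

Bias one gives the worst case. Bias zero gives the sign-invariant model of Todd [22]. For nondegenerate data he bounded the expected number of steps of the lexicographic Lemke algorithm by N(N+1)/4 for (1)-(2), and by O(min(m,p)²) for (3).

The model is attractive because the magnitudes of the data are arbitrary. Its weakness is that fair coins erase the given orientations, and leave (3) with an optimal solution with probability only O(N^{-1/2}). To explain the behavior of algorithms on structured, solvable problems, one would want a similar bound when the orientations are merely perturbed. We show that such a bound would already be a worst-case bound, even if 49 percent of the inequalities are reversed.

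For complementarity problems, the critical bias is N^{-1/2}.

- Let β ≥ N^{-1/2+ε}. If a polynomial-time algorithm solves every nondegenerate P-matrix problem with inverse polynomial probability over the signs, then all P-matrix problems can be solved in expected polynomial time. For general matrices the conclusion is NP=RP (theorem 1 and corollary 1).
- On nondegenerate data, Todd's algorithm stops within O(N²exp(β²N)) steps with probability 0.99. The exponent β²N is correct up to a logarithmic factor (theorem 2).

For linear programming, the reduction preserves the whole feasible region, and a second exponent appears.

- Any n inequalities can be replaced by O(β⁻⁴n log n) inequalities in additional variables, so that with high probability the reversals do not change the projection onto the original variables (theorem 3). For fixed β<1, order n log n is necessary (theorem 5).
- If β=o(N^{-1/4}), every nondegenerate program becomes infeasible or unbounded with probability tending to one. This fails once βN^{1/4}→∞ (theorem 4).

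In particular, extending Todd's quadratic bound to any fixed positive bias would give a randomized method that solves every nondegenerate solvable program with n inequalities in O(n²log²n) pivots on an auxiliary program.

The earlier results on random signs that we know of all use fair coins. Haimovich [14] and Adler [1] bounded parametric paths. Adler and Megiddo [3] and Adler, Karp and Shamir [2] obtained quadratic bounds for linear programming, and Allamigeon, Benchimol and Gaubert [4] transferred the analysis to mean payoff games.

Spielman and Teng [21] showed that small Gaussian perturbations of the coefficients do make a simplex method polynomial; see Bach and Huiberts [5] for recent bounds. Our results show that sign perturbations give no comparable help.

The worst cases that we recover remain difficult. No polynomial algorithm is known for P-matrix problems; see Ma, Végh and Vladu [16]. Strongly polynomial algorithms for (3) have recently been announced, but with large exponents, 50 in the version of Li, Tang and Fang [15].

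Our method is to build a reliable constraint from many unreliable ones. This idea is due to von Neumann [24] for gates and to Moore and Shannon [18] for relays; see also Valiant [23]. Series-parallel networks can be used directly for inequalities, as in section 5, but they give degenerate problems, to which Todd's theorems do not apply. We use two other constructions, which allow nondegeneracy and attain the exponents above. One computes an exact majority of signs within the class of P-matrices. The other exploits the feasibility threshold for random homogeneous inequalities.

Our statements about arbitrary algorithms are reductions, not unconditional lower bounds. We do not determine the complexity of nondegenerate linear programs for biases between N^{-1/2} and N^{-1/4}.

Section 2 describes the constructions. Section 3 treats complementarity problems, section 4 linear programs, and section 5 oriented matroids.

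## 2. The two constructions

We write e for a vector of ones and eᵢ for a unit vector. For a sign vector s, let O_s={x : sᵢxᵢ≥0 for all i}, and let O_s° be its interior.

Problem (1)-(2) *with signs s* asks for a solution of (1) with w,z∈O_s and wᵢzᵢ=0 for all i. With S=diag(s), this is the ordinary problem with data (Sq,SMS).

A *complementary basis* B is a set of indices. It imposes wᵢ=0 for i∈B and zᵢ=0 otherwise. Its *signature* σ(B) is the vector of signs of the remaining, basic, variables.

We call (q,M) *nondegenerate* if all minors of [q,M] are nonzero. The solutions with signs s then correspond to the bases with σ(B)=s. We call (3) nondegenerate if all minors of [A,b] and [Aᵀ,c] are nonzero. These conditions imply Todd's nondegeneracy assumptions, and are unaffected by reversals.

A P-matrix has all principal minors positive. Equivalently, zᵢ(Mz)ᵢ≤0 for all i implies z=0 [9, Theorem 3.3.4].

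An r-dimensional subspace is *generic* if each of its nonzero vectors has fewer than r zero components. Any r coordinates are then independent on it. Consequently, if it contains a nonzero vector of O_s, it meets O_s°.

**Lemma 1.** Let F be a rational matrix, and let H be the matrix of the same shape with entries 1/(i+j). One can compute in polynomial time an ε₀>0 such that each minor of F+εH has a constant nonzero sign for 0<ε≤ε₀. Nonzero minors of F keep their signs.

*Proof.* All minors of the Cauchy matrix H are nonzero. So each minor of F+εH is a nonzero polynomial in ε, with rational coefficients of polynomial length. Cauchy's bound gives an ε₀ of polynomial length below all positive roots of all these polynomials. The last assertion follows by continuity. ∎

Our first construction applies to integer data (q,M) of order n. Let k be odd. Let Δ be a positive integer bounding the absolute values of all minors of [q,M], obtained from Hadamard's inequality, and put λ=2nΔ.

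Replace pair i by k pairs (w_{il},z_{il}), l=1,…,k, and define the linear forms

$$f_{il}=\lambda w_{il}-z_{il},\qquad g_{il}=w_{il}-\lambda z_{il},\qquad W_i=f_{i1},\qquad Z_i=-g_{ik}.$$

The new problem has the nk equations

$$f_{i,l+1}=g_{il}\quad(l<k),\qquad W=MZ+q. \tag{4}$$

Informally, each pair multiplies a signal by λ or by 1/λ, according to its orientation and the sign of the signal. The product of the k factors is then large or small according to the majority.

Our second construction applies to a single inequality u≥0. Given a k×d matrix G, replace it by the k inequalities

$$ue+Gy\ge0, \tag{5}$$

where y∈R^d is new and unrestricted. Call s∈{±1}^k *good* for G if

(i) e+Gy⁰∈O_s° for some y⁰; and

(ii) Gᵀv=0 for some v∈O_s°.

In that case eᵀv=vᵀ(e+Gy⁰)>0, so we may assume eᵀv=1. If ue+Gy∈O_s, then u=vᵀ(ue+Gy)≥0. Conversely, any u≥0 can be completed by y=uy⁰. Thus, for good s,

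$$\{u:\ ue+Gy\in O_s\text{ for some }y\}=[0,\infty). \tag{6}$$

## 3. The analysis for general linear complementarity problems

For s∈{±1}^{nk}, let maj(s)∈{±1}^n have components sgn(Σ_l s_{il}).

**Theorem 1.** Given nondegenerate rational data (q,M) of order n and an odd k, one can construct, in time polynomial in k and the input length, nondegenerate data (q̂,M̂) of order nk with the following properties.

(a) For every s, the solutions of the new problem with signs s correspond one-to-one to the solutions of the original problem with signs maj(s). In the original solution, zᵢ is basic exactly when most of z_{i1},…,z_{ik} are basic.

(b) If M is a P-matrix, so is M̂.

After scaling we may assume that the data are integers, and we use (4). Describe a complementary basis of (4) by d∈{±1}^{nk}, where d_{il}=+1 imposes z_{il}=0 and d_{il}=−1 imposes w_{il}=0. Put Dᵢ=Σ_l d_{il}, which is odd, and B(d)={i : Dᵢ<0}.

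**Lemma 2.** Every complementary basis d of (4) is nonsingular, and its signature is

$$\hat\sigma_{il}(d)=d_{il}\,\operatorname{sgn}(D_i)\,\sigma_i(B(d)). \tag{7}$$

*Proof.* If z_{il}=0, then f_{il}=λw_{il} and g_{il}=f_{il}/λ. If w_{il}=0, then f_{il}=−z_{il} and g_{il}=λf_{il}. Hence Wᵢ determines all variables of block i, the basic variable of pair (i,l) has the sign of d_{il}Wᵢ, and

$$Z_i=-\lambda^{-D_i}W_i .$$

Write B=B(d) and εᵢ=λ^{−|Dᵢ|}≤1/λ. For suitable xᵢ we have

$$(W_i,Z_i)=(x_i,-\varepsilon_ix_i)\ \ (i\notin B),\qquad (W_i,Z_i)=(-\varepsilon_ix_i,x_i)\ \ (i\in B).$$

Now W−MZ=q is a square system for x. Its ith column is the ith basic column of [I,−M] for B, minus εᵢ times the complementary column.

Expand its determinant, and each numerator in Cramer's rule, by multilinearity in the columns. Every coefficient is an integer of absolute value at most Δ. The constant term is nonzero by nondegeneracy. The other terms sum in absolute value to at most

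$$\Delta\big((1+1/\lambda)^n-1\big)\le\Delta\big(\exp(1/(2\Delta))-1\big)<1.$$

So the system is nonsingular and sgn xᵢ=σᵢ(B). Therefore sgn Wᵢ=sgn(Dᵢ)σᵢ(B), which gives (7). ∎

*Proof of Theorem 1.* Since the basis d=e is nonsingular, we can solve (4) for w and obtain a system of the form (1), in polynomial time.

Summing (7) over l gives |Dᵢ|σᵢ(B(d)). Thus σ̂(d)=s implies σ(B(d))=maj(s).

Conversely, suppose that σ(B)=maj(s). Put ηᵢ=−1 for i∈B and ηᵢ=1 otherwise. By (7), the only possible d with B(d)=B and σ̂(d)=s is

$$d_{il}=s_{il}\,\eta_i\,\sigma_i(B).$$

This d has sgn Dᵢ=ηᵢ, so it has both properties. This proves (a).

For (b), consider a solution of (4) with q replaced by 0 and with w_{il}z_{il}≤0 for all i and l. We have

$$f_{il}g_{il}=\lambda(w_{il}^2+z_{il}^2)-(\lambda^2+1)w_{il}z_{il},$$

which is positive unless both variables vanish. Following the chain, either block i vanishes entirely or WᵢZᵢ<0. Since W=MZ and M is a P-matrix, Z=0. So every block vanishes, and the new matrix is a P-matrix.

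Finally, apply lemma 1 to the new data. By lemma 2, the principal minors and the minors that determine signatures are already nonzero. They keep their signs, so (a) and (b) are preserved. ∎

**Corollary 1.** Fix ε>0. Let β(N) be rational and computable in time polynomial in N, with N^{-1/2+ε}≤β(N)≤1. Say that a randomized polynomial-time algorithm *handles* a class of nondegenerate rational problems if, for every member (q,M) of order N, it solves (Sq,SMS) with probability at least 1/poly(N) when the signs have bias β(N).

(a) If some algorithm handles the P-matrix problems, then every rational P-matrix problem can be solved in expected polynomial time.

(b) If some algorithm handles the problems that are solvable with probability at least 1/2, then NP=RP.

*Proof.* Given a nondegenerate problem of order n, use theorem 1 with an odd k≥n^{1/ε} of polynomial size. Then N=nk satisfies N^ε≥n, so

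$$\beta^2k\ge N^{2\varepsilon}/n\ge N^{\varepsilon}.$$

By Hoeffding's inequality, maj(s)=e except with probability at most n·exp(−N^ε/2). For large n this is negligible compared with 1/poly(N), and small n can be treated by enumeration. So we draw s ourselves, run the algorithm, decode its answer and check it. If the given problem has a solution, each trial finds one with inverse polynomial probability.

For (a), first make the given problem nondegenerate by lemma 1. The resulting solution basis is feasible for all smaller perturbations. It is also nonsingular for the given data, and so is feasible for them.

For (b), take a formula in conjunctive normal form. For each variable introduce the equation wᵢ=1−zᵢ, so that complementarity forces zᵢ∈{0,1}. For each clause C introduce

$$w_C=-z_C+t_C(z)-\tfrac12,$$

where the affine function t_C counts the true literals of C. This problem has a solution exactly when the formula is satisfiable. Its matrix is triangular with diagonal entries −1, and no basic variable of a complementary basis is zero. Lemma 1 therefore makes it nondegenerate without changing any signature. ∎

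We next consider smaller biases. Recall that the lexicographic Lemke algorithm is Lemke's algorithm with artificial vector (η^N,…,η)ᵀ, for all sufficiently small η>0. For a P-matrix it ends with the solution. For other matrices it may end on a secondary ray.

**Theorem 2.** Let 0<β≤1 and 0<δ<1.

(a) On any nondegenerate problem of order N with signs of bias β, the lexicographic Lemke algorithm takes at most δ⁻²exp(β²N)N(N+1)/4 steps, with probability at least 1−δ.

(b) Let n≥1 and k≥8β⁻²ln((n+1)/δ). There is a nondegenerate P-matrix problem of order (n+1)k on which it takes at least 2ⁿ−1 steps, with probability at least 1−δ.

*Proof.* The density of the biased signs with respect to fair signs is Λ=∏(1+βsᵢ). Under fair signs, EΛ²=(1+β²)^N, and the expected number of steps is at most N(N+1)/4 [22, Theorem 1]. By the Cauchy–Schwarz and Markov inequalities, the biased probability of more than K steps is at most

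$$\big((1+\beta^2)^N\,N(N+1)/(4K)\big)^{1/2}.$$

This gives (a).

For (b) we use a redundant version of the repeated folding behind Murty's exponential example [19]. There are blocks i=0,…,n of k pairs each, with equations

$$w_{0l}=z_{0l}-1,\qquad w_{il}=z_{il}+x_i\quad(i\ge1),$$

where

$$x_1=2\sum_lz_{0l}-1,\qquad x_{i+1}=1-\frac{\lceil4/\beta\rceil}{k}\sum_l(w_{il}+z_{il}).$$

Each xᵢ is an affine function of the z-variables of lower blocks. So the matrix is triangular with unit diagonal, and is a P-matrix. We present the problem to the algorithm with block 0 listed last.

By Hoeffding's inequality, with probability at least 1−δ every block has Σ_l s_{il}≥βk/2. Assume this. If the pairs of block i≥1 satisfy their sign and complementarity conditions, then w_{il}+z_{il}=s_{il}|xᵢ|. Hence

$$x_{i+1}=1-\gamma_i|x_i|,\qquad\gamma_i\ge2 .$$

Under this map, the images of (−1,0) and of (0,1) both contain (−1,1). Therefore (x₁,…,xₙ) takes all 2ⁿ strict sign patterns as x₁ ranges over (−1,1).

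Let j be the position of the first pair of block 0 that has sign +1. Consider the leading j×j subproblem with θ∈(0,1) added to its last right hand side. The earlier pairs of block 0 have z=0, and z_j=1−θ, so that x₁=1−2θ. Thus there are 2ⁿ values of θ whose solutions have distinct bases and no zero basic variable. This remains true, for all the finitely many s under consideration, after a sufficiently small perturbation that makes the data nondegenerate.

For a P-matrix, Lemke's path contains the unique solution for every value of the artificial variable. Choose that value so that θ is added to the jth right hand side. As η→0, the additions to earlier components tend to zero, and those to later components tend to infinity. So the path passes through all 2ⁿ bases, and each change of basis takes a step. ∎

Thus the number of steps is polynomial with high probability if β=O(√(log N/N)). For larger bias it can be exp(Ω(β²N/log(β²N))) with probability 0.99.

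## 4. The analysis for linear programming

**Theorem 3.** There is an absolute constant C with the following property. Let u₁(x)≥0,…,uₙ(x)≥0 be affine inequalities, let 0<β≤1 and 0<δ≤1/2, and let k≥Cβ⁻⁴ln(n/δ). One can draw a rational matrix G, independently of the inequalities and in expected time polynomial in k, such that the following holds. Replace each inequality by a copy of (5) with its own y, and give the nk new inequalities signs of bias β. Then, with probability at least 1−δ over G and the signs:

(a) The new feasible region projects exactly onto {x : uᵢ(x)≥0 for all i}.

(b) Suppose the inequalities are those of a nondegenerate program (3) with optimal solution x*. Write the new program in the form (3), and perturb it as in lemma 1 before the signs are applied. The resulting nondegenerate program has an optimal basis that does not depend on ε∈(0,ε₀]. The x-part of its basic solution tends to x* as ε→0.

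Put d=⌊k/2−β²k/30⌋. Let Γ be a k×d matrix of independent standard normal entries. By rounding and lemma 1, obtain a rational G₀ with all minors nonzero and ‖G₀−Γ‖≤1 in spectral norm. Let G=ΣG₀, where Σ is an independent uniformly random sign matrix.

The dimension d is slightly too small for the range of G to meet a given open orthant. However, the column e is correlated with the signs, and is worth order β²k further columns. A similar effect occurs in Gardner's calculation for perceptrons with biased patterns [12].

**Lemma 3.** There are absolute constants c₀,C₀>0 such that, if β⁴k≥C₀, a sign vector of bias β is good for G with probability at least 1−3exp(−c₀β⁴k).

*Proof.* By Stiemke's theorem, (ii) fails only if the range of G contains a nonzero vector of O_s. The range is generic, so it then meets O_s°. A generic d-dimensional subspace of R^k meets exactly $2\sum_{j<d}\binom{k-1}{j}$ open orthants [10]. Because of Σ, the probability that (ii) fails is therefore at most

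$$\Pr\{\mathrm{Bin}(k-1,\tfrac12)\le d-1\}\le\exp(-\beta^4k/450).$$

For (i), put b=eᵀs/k. We have b≥β/2 except with probability exp(−β²k/8). Fix such an s. By separation, (i) holds unless Gᵀv=0 for some v in

$$T=\{v\in O_s:\ e^Tv\le0,\ \|v\|=1\}.$$

We may assume that T is nonempty. Let ω=E max_{v∈T} gᵀv, with g standard normal in R^k. The matrix ΣΓ is standard normal. Gordon's inequality, together with Gaussian concentration, gives for t≥0

$$\Pr\Big\{\min_{v\in T}\|(\Sigma\Gamma)^Tv\|\le\sqrt{d-1}-\omega-t\Big\}\le\exp(-t^2/2); \tag{8}$$

see [7, section 3], from which we also take the method of bounding ω.

For τ≥0 and v∈T,

$$g^Tv\le(g-\tau e)^Tv\le\Big(\sum_l\big(s_l(g_l-\tau)\big)_+^2\Big)^{1/2}.$$

Let ψ(τ)=E(g₁−τ)₊². Then ψ(τ)+ψ(−τ)=1+τ². Also ψ(−τ)−ψ(τ) vanishes at zero and has derivative 2E|g₁−τ|≥2√(2/π). The expectation of the sum above is thus

$$k\Big[\frac{1+b}2\psi(\tau)+\frac{1-b}2\psi(-\tau)\Big]\le k\Big[\frac{1+\tau^2}2-b\tau\sqrt{2/\pi}\Big].$$

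Taking τ=b√(2/π) and using Jensen's inequality, we get

$$\omega\le\big(k/2-\beta^2k/(4\pi)\big)^{1/2}.$$

For C₀ large enough, it follows that √(d−1)−ω≥β²√k/36. Apply (8) with t=β²√k/72>1. Except with probability exp(−t²/2), the minimum in (8) exceeds 1. Since ‖G−ΣΓ‖≤1, we then have Gᵀv≠0 throughout T. ∎

*Proof of Theorem 3.* By lemma 3 and a union bound, the signs of all n blocks are good with probability at least 1−δ. Assume this. Part (a) follows from (6).

For (b), let yᵢ⁰ and vᵢ be the vectors in (i) and (ii) for block i, with eᵀvᵢ=1. The slacks of block i determine uᵢ, by multiplication with vᵢ, and then yᵢ. The uᵢ determine x. So the new constraint matrix has full column rank, and choosing a basis of slacks as variables puts the program in the form (3).

The original program and its dual have nondegenerate basic feasible solutions, so both are strictly feasible. Thus all uᵢ(x̄)>0 for some x̄, and cᵀx+Σμᵢuᵢ(x) is constant for some μ>0. The vectors yᵢ=uᵢ(x̄)yᵢ⁰ give a strictly feasible point of the new program with its signs. The multipliers μᵢvᵢ give a strictly feasible point of its dual.

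These two points remain strictly feasible for small ε. So the perturbed programs have primal and dual optimal solutions, and these are bounded as ε→0. The signs of all minors are constant on (0,ε₀], so one basis is optimal throughout. Its primal and dual solutions are bounded rational functions of ε, and hence converge. Their limits are feasible and complementary for the unperturbed new program. By (a), the x-part is the unique optimum x*. ∎

Part (a) holds for all objective functions at once. For example, apply it to Murty's program with exponentially many parametric breakpoints [20]. For any fixed bias we obtain programs with N inequalities whose parametric paths have exp(Ω(N/log N)) breakpoints with high probability. For fair signs the expected length is at most linear [1,14].

We now show that the fourth power of β in theorem 3(b) is forced. Let ν(s) be the number of indices l with s_l≠s_{l+1}.

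**Theorem 4.** A nondegenerate program (3) with signs of bias β has an optimal solution with probability at most

$$\Pr\{\nu(s)\le p\}+\Pr\{\nu(s)\le m\}-1. \tag{9}$$

If β=o(N^{-1/4}), this tends to zero uniformly in the data. If βN^{1/4}→∞, then for even N there are nondegenerate programs for which the probability tends to one.

The proof combines random sampling with the upper bound theorem, in the manner of Clarkson and Shor [8] and Wagner [25].

**Lemma 4.** A generic subspace of R^N of dimension r≥2 meets O_s° with probability at most Pr{ν(s)≤r−1}.

*Proof.* Write the subspace as {(a₁ᵀx,…,a_Nᵀx) : x∈R^r}, where any r of the a_l are independent. Generate s by putting each index in a set F with probability β, setting s_l=+1 on F, and using fair signs elsewhere. The contribution of F=∅ depends only on N and r [10].

For F≠∅, let C_F={x : a_lᵀx>0 for l∈F}. This is an open convex set that omits the origin. The other hyperplanes are in general position within it. By induction on their number, they cut it into as many regions as there are sets R, disjoint from F, such that some x satisfies

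$$a_l^Tx=0\ \ (l\in R),\qquad a_l^Tx>0\ \ (l\in F). \tag{10}$$

The rest of the probability is therefore the sum of

$$\beta^{|F|}\big((1-\beta)/2\big)^{N-|F|}$$

over all pairs (R,F) with F≠∅ that satisfy (10).

Group the pairs by U=R∪F and by |R|. If |U|≤r, all pairs occur. Suppose that |U|>r and that some pair occurs. Perturbing x shows that the vectors a_l, l∈U, lie in an open halfspace. A cross-section of their cone is a simplicial (r−1)-polytope with at most |U| vertices. The sets R are the vertex sets of its proper faces, including the empty face.

By the upper bound theorem [17], the number of these of each size is at most that for the cyclic (r−1)-polytope with |U| vertices. The choice a_l=(1,l,…,l^{r−1})ᵀ attains all these bounds simultaneously. For that choice, the subspace meets O_s° exactly when ν(s)≤r−1. ∎

*Proof of Theorem 4.* Let L={(x,−Ax)}, so that L^⊥={(Aᵀy,y)}. Let V₁ be spanned by L and (0,b), and V₂ by L^⊥ and (c,0). All four subspaces are generic, and V₁ and V₂ have dimensions p+1 and m+1.

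By Gordan's theorem and genericity, every open orthant meets L or L^⊥, and hence V₁ or V₂. If the program with signs s has an optimal solution, then it and its dual are feasible, so O_s° meets both V₁ and V₂. Inclusion–exclusion and lemma 4 give (9).

Obtain s from fair signs s⁰ by changing each minus to a plus with probability β. Then ν(s)−ν(s⁰) has mean −(N−1)β²/2. It is a sum of N−1 terms, each of variance at most β, and nonadjacent terms are independent. So its variance is at most 3βN.

If β=o(N^{-1/4}), the difference is thus o(√N) in probability. The variable ν(s⁰) has distribution Bin(N−1,1/2), with point masses O(N^{-1/2}). Hence (9) is within o(1) of its value for fair signs. That value is Pr{ν(s⁰)∈{p−1,p}}, which tends to zero.

For the last assertion, apply theorem 3(b) to max{x : x≤1, x≥0} with k=N/2, and fix G by averaging. ∎

Finally we show that the logarithm in theorem 3 is needed, even if the inequalities are encoded jointly and degeneracy is allowed. Dobrushin and Ortyukov [11] studied the corresponding question for noisy circuits. Our proof uses a version of the active partition of Gioan and Las Vergnas [13].

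**Theorem 5.** Let 0<β<1. Suppose that a system of N affine inequalities in u∈Rⁿ and further variables, with signs of bias β, projects onto {u : u≥0} with probability at least 1/2. Then

$$N\ \ge\ \frac{n\ln n}{\ln\big((1+\beta)/(1-\beta)\big)} .$$

*Proof.* Call s *successful* if the projection is the orthant. Passing to recession cones, we may assume that the system is homogeneous. Let V⊆R^N be its space of slack vectors. The orthant contains no line, so u is a linear function of the slack vector.

Put Vᵢ={ξ∈V : u_j(ξ)=0 for j>i}, for i=0,…,n. For any s, Tucker's theorem gives ξⁱ∈Vᵢ∩O_s and ζⁱ∈Vᵢ^⊥∩O_s with complementary supports. For any such pair, the support Xᵢ of ξⁱ is the largest support in Vᵢ∩O_s. So the nested sets Xᵢ depend only on s. Let Dᵢ=Xᵢ∖X_{i−1}.

On Vᵢ, the functional ζ^{i−1} is a multiple of uᵢ. If Dᵢ≠∅, it is positive at ξⁱ. In that case uᵢ(ξⁱ)≠0, and uᵢ never has the opposite sign on Vᵢ∩O_s. So the sign αᵢ of uᵢ(ξⁱ) also depends only on s.

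Let s be successful, and take ξ∈V∩O_s with u(ξ)=eᵢ. If Dᵢ were empty, then ξ^{i−1}−tξ would lie in O_s for small t>0 and have uᵢ<0. Hence all Dᵢ are nonempty, and all αᵢ=+1.

Reverse the signs on one set Dᵢ, obtaining sⁱ. For large K, make the replacements

$$\xi^j\to\xi^j-K\xi^i+K^2\xi^{i-1}\quad(j\ge i),\qquad \zeta^j\to\zeta^j-K\zeta^{i-1}+K^2\zeta^i\quad(j<i).$$

The resulting vectors lie in the same subspaces, have the same supports, and conform to sⁱ. Thus sⁱ has the same sets D_j, and the same signs α_j except that αᵢ=−1. It follows that sⁱ is unsuccessful, and that it determines both i and s.

Let ρ=(1−β)/(1+β). The probability of sⁱ is at least ρ^{|Dᵢ|} times that of s. The Dᵢ are disjoint, so convexity gives Σᵢρ^{|Dᵢ|}≥nρ^{N/n}. If P is the probability of success, then

$$P\,n\rho^{N/n}\le1-P .$$

Since P≥1/2, we get nρ^{N/n}≤1, as required. ∎

## 5. Extension to oriented matroids

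Todd's bounds hold for oriented matroid programs, with reorientation in place of reversal. For fixed bias, the reduction also extends to this setting if degeneracy is allowed. The argument is a two-level relay network of the kind used by Moore and Shannon [18]. We assume familiarity with [6].

Let the ground set be E∪{f,g}, with |E|=n. A covector X is feasible if X_g=+ and X_i≥0 for i∈E. It is optimal if, in addition, no covector Y has Y_g=0, Y_f=+, and Y_i≥0 for all i∈E with X_i=0.

**Theorem 6.** Fix 0<β<1, and let 0<δ≤1/2. By series and parallel extensions, any oriented matroid program can be enlarged to one with poly(n/δ) constraints such that, after reorientation with bias β, the following holds with probability at least 1−δ. The new program is infeasible or unbounded exactly when the original is, and each of its optimal solutions projects to an optimal solution of the original.

*Proof.* Split each i∈E into h parts. The signs of the parts may be those of any h real numbers whose sum has sign X_i. Then replace each part by a identical copies. These two operations are the series and parallel extensions.

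After reorientation, the constraints allow a part to be positive only if none of its copies was reversed. They allow it to be negative only if all were reversed. Put

$$\pi=(1+\beta)/2,\qquad h=\lceil\pi^{-a}\ln(2n/\delta)\rceil .$$

The probability that no part of i may be positive is at most δ/(2n). The probability that some part may be negative is at most h(1−π)^a. This is also at most δ/(2n) for a suitable a=O(log(n/δ)), and then h is polynomial in n/δ.

Suppose that neither event occurs for any i. The covectors satisfying the new constraints then project onto those satisfying the old, with the same signs on f and g. So feasibility and unboundedness are preserved.

Now suppose that the projection X of a feasible covector has an improving direction Y. For each i, assign Y_i to a positive part if X_i=+, and to a part that may be positive if X_i=0. Give the other parts sign zero. This is an improving direction in the new program. Hence optimal solutions project to optimal solutions. ∎

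## References

1. I. Adler, "The expected number of pivots needed to solve parametric linear programs and the efficiency of the self-dual simplex method," manuscript, University of California, Berkeley (1983).
2. I. Adler, R.M. Karp and R. Shamir, "A simplex variant solving an m×d linear program in O(min(m²,d²)) expected number of pivot steps," Journal of Complexity 3 (1987) 372-387.
3. I. Adler and N. Megiddo, "A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension," Journal of the ACM 32 (1985) 871-895.
4. X. Allamigeon, P. Benchimol and S. Gaubert, "The tropical shadow-vertex algorithm solves mean payoff games in polynomial time on average," arXiv:1406.5433 (2014).
5. E. Bach and S. Huiberts, "Optimal smoothed analysis of the simplex method," arXiv:2504.04197 (2025).
6. A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G.M. Ziegler, Oriented matroids, 2nd ed. (Cambridge University Press, 1999).
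7. V. Chandrasekaran, B. Recht, P.A. Parrilo and A.S. Willsky, "The convex geometry of linear inverse problems," Foundations of Computational Mathematics 12 (2012) 805-849.
8. K.L. Clarkson and P.W. Shor, "Applications of random sampling in computational geometry, II," Discrete and Computational Geometry 4 (1989) 387-421.
9. R.W. Cottle, J.-S. Pang and R.E. Stone, The linear complementarity problem (Academic Press, 1992).
10. T.M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," IEEE Transactions on Electronic Computers 14 (1965) 326-334.
11. R.L. Dobrushin and S.I. Ortyukov, "Lower bound for the redundancy of self-correcting arrangements of unreliable functional elements," Problems of Information Transmission 13 (1977) 59-65.
12. E. Gardner, "The space of interactions in neural network models," Journal of Physics A 21 (1988) 257-270.
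13. E. Gioan and M. Las Vergnas, "Activity preserving bijections between spanning trees and orientations in graphs," Discrete Mathematics 298 (2005) 169-188.
14. M. Haimovich, "The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs," manuscript, Columbia University (1983).
15. Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in O(nm²+m⁵⁰) operations," arXiv:2612.15390 (2026).
16. H. Ma, L.A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815 (2026).
17. P. McMullen, "The maximum numbers of faces of a convex polytope," Mathematika 17 (1970) 179-184.
18. E.F. Moore and C.E. Shannon, "Reliable circuits using less reliable relays," Journal of the Franklin Institute 262 (1956) 191-208 and 281-297.
19. K.G. Murty, "Computational complexity of complementary pivot methods," Mathematical Programming Study 7 (1978) 61-73.
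20. K.G. Murty, "Computational complexity of parametric linear programming," Mathematical Programming 19 (1980) 213-219.
21. D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," Journal of the ACM 51 (2004) 385-463.
22. M.J. Todd, "Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems," Technical Report No. 595, School of Operations Research and Industrial Engineering, Cornell University (1983).
23. L.G. Valiant, "Short monotone formulae for the majority function," Journal of Algorithms 5 (1984) 363-366.
24. J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in: C.E. Shannon and J. McCarthy, eds., Automata studies (Princeton University Press, 1956) pp. 43-98.
25. U. Wagner, "On a geometric generalization of the upper bound theorem," in: Proceedings of the 47th IEEE Symposium on Foundations of Computer Science (2006) pp. 635-645.
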